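# Sharp Reynolds-Number Scaling of LMI and Polynomial Lyapunov Certificates for a Nine-State Shear Flow Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nine-state shear flow model of Moehlis, Faisst and Eckhardt is a standard benchmark for estimating the region of attraction (ROA) of a quadratic system. In this paper, we determine how large a ball about the laminar state can be certified as the Reynolds number $Re$ tends to infinity. The linear matrix inequality (LMI) that Enayati Kafshgarkolaei and Hemati derive from Petersen's Lemma certifies a radius of order exactly $Re^{-5/2}$, even when all of its ellipsoids are combined. After one state is rescaled, the same LMI certifies order $Re^{-2}$. Under an explicit condition on the flow domain, which we verify for the two standard domains, polynomial Lyapunov functions of any fixed degree cannot improve on this order. Under the same condition, the ROA itself contains a ball of radius of order $Re^{-2}\ln Re$. Certificates of fixed degree therefore capture a vanishing fraction of the true stability radius.

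**Key words:** Region of Attraction; Quadratic Systems; Petersen's Lemma; Polynomial Lyapunov Functions; Transition Threshold

## 1 Introduction

Galerkin models of incompressible flow are quadratic systems. In a shear flow, the laminar state can be linearly stable at every Reynolds number while its region of attraction (ROA) shrinks as $Re$ grows. The radius of the largest ball inside the ROA is the permissible perturbation amplitude, and its rate of decay is a central quantity in the study of transition [3,6].

Several convex methods bound this radius from below. Quadratic Lyapunov functions underlie the polytopic method [2], the quadratic-constraint methods [10,11,13,18], and the recent LMI of Enayati Kafshgarkolaei and Hemati [7], which rests on Petersen's Lemma. Sum-of-squares methods allow polynomials of higher degree [8]. Many of these methods have been compared numerically on the nine-state model of [14]. For that model, simulations indicate that the smallest perturbation leading to turbulence scales as $Re^{-2}$ [9], and a recent fit of its energy gives $Re^{-3.94}$ [20]. To our knowledge, no sharp asymptotic law has been proved for any of the certificates. It has thus been unclear how much could be gained over [7].

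Polynomial Lyapunov functions are known to have limitations. There are globally stable quadratic systems with no global polynomial Lyapunov function [1,19], and the conflict between exponential and polynomial growth in [1] motivates our argument. Those systems were constructed for the purpose, and the obstruction concerns the whole state space. For a fixed exponentially stable system, polynomials of increasing degree do approximate a bounded ROA under suitable hypotheses [15].

In this paper, we prove three results for the nine-state model as $Re\to\infty$.

1. The LMI of [7] certifies a radius $\Theta(Re^{-5/2})$. Rescaling one state raises this to order $Re^{-2}$ without changing the size of the LMI (Theorem 1).
2. For every fixed $d\ge2$, the best radius certified by a polynomial Lyapunov function of degree at most $d$ is $\Theta(Re^{-2})$ (Theorem 2). The union of all quadratic certificates does no better (Corollary 1).
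3. The true radius is at least an explicit constant times $Re^{-2}\ln Re$ (Theorem 3).

The first result holds for every flow domain. The other two hold under Assumption 1, which Section 4 verifies for both standard domains. On these domains, the radius in [7] can be improved by a factor of order $Re^{1/2}$, and by no more at any fixed degree. The third result also shows that the empirical $Re^{-2}$ law is not asymptotically exact. We do not prove a matching upper bound on the true radius.

## 2 Background and Preliminaries

Section 2.1 states the model. Section 2.2 defines the certificates and collects the known results that we use.

### 2.1 The Nine-State Shear Flow Model

The flow domain has periods $2\pi/\alpha$ and $2\pi/\gamma$, and $\beta=\pi/2$. Let $x\in\mathbb R^9$ be the deviation of the mode amplitudes from the laminar state $e_1$. We multiply the vector field of [14] by $\sqrt6$ and set $\nu=\sqrt6/Re$ and $m=1+x_1+x_9$. This gives

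$$
\begin{aligned}
\dot x_i&=-\nu\lambda_ix_i+Lx_2x_3-\alpha\mu x_6x_8\qquad(i=1,9),\\
\dot x_2&=-\nu\lambda_2x_2-Lmx_3+\tfrac{10}3qx_4x_6-qx_5x_7-hx_5x_8,\\
\dot x_3&=-\nu\lambda_3x_3+2g(x_4x_7+x_5x_6)+(\varphi_4-\varphi_8)x_4x_8,\\
\dot x_4&=-\nu\lambda_4x_4-\alpha mx_5-\tfrac{10}3px_2x_6-3gx_3x_7-\varphi_4x_3x_8,\\
\dot x_5&=-\nu\lambda_5x_5+\alpha mx_4+px_2x_7-hx_2x_8+2gx_3x_6,\\
\dot x_6&=-\nu\lambda_6x_6+\alpha m(x_7+\mu x_8)-\tfrac{10}3(q-p)x_2x_4-4gx_3x_5,\\
\dot x_7&=-\nu\lambda_7x_7-\alpha mx_6+(q-p)x_2x_5+gx_3x_4,\\
\dot x_8&=-\nu\lambda_8x_8+2hx_2x_5+\varphi_8x_3x_4 .
\end{aligned}\tag{1}
$$

With $\kappa_1^2=\alpha^2+\gamma^2$, $\kappa_2^2=\beta^2+\gamma^2$ and $\kappa_3^2=\alpha^2+\beta^2+\gamma^2$, the coefficients are

$$
L=\frac{3\beta\gamma}{\kappa_2},\quad \mu=\frac{3\beta\gamma}{\alpha\kappa_3},\quad p=\frac{\alpha^2}{\kappa_1},\quad q=\frac{\gamma^2}{\kappa_1},\quad g=\frac{\alpha\beta\gamma}{\kappa_1\kappa_2},\quad h=\frac{\alpha\beta\gamma}{\kappa_1\kappa_3},
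$$

$$
\varphi_4=\frac{3\alpha^2\beta^2}{\kappa_1\kappa_2\kappa_3},\qquad \varphi_8=\frac{\gamma^2(3\kappa_1^2-\beta^2)}{\kappa_1\kappa_2\kappa_3}.
$$

The damping rates are $\lambda_1=\beta^2$, $\lambda_3=\kappa_2^2$, $\lambda_5=\alpha^2+\beta^2$, $\lambda_7=\lambda_8=\kappa_3^2$ and $\lambda_9=9\beta^2$. For $i=2,4,6$, we have $\lambda_i=\lambda_{i+1}+\delta$ with $\delta=\beta^2/3$.

We call $x_2$ the *streak*, $x_3$ the *roll*, and $x_4,\dots,x_8$ the *waves*. The terms without $\nu$ conserve $|x+e_1|^2$, so all trajectories are bounded in forward time.

Throughout, $\nu$ is sufficiently small, and $c,C$ are positive constants independent of $\nu$. We put $\ell=\ln(1/\nu)$ and write $\tilde O(\cdot)$ for a bound that holds up to a factor $C\ell^C$.

### 2.2 Local Stability Certificates

The *radius* of a set is the supremum of the radii of the Euclidean balls about the origin that it contains. Let $r_*(\nu)$ be the radius of the ROA of (1).

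For a polynomial $V$ with $V(0)=0$, let $\widehat{\mathcal R}_V$ be the connected component of $\{V<1\}$ that contains the origin. We call $V$ a *certificate* if $V>0$ and $\dot V<0$ on $\widehat{\mathcal R}_V\setminus\{0\}$. In that case, $\widehat{\mathcal R}_V$ is forward invariant and lies in the ROA.

Let $r_d(\nu)$ be the supremum of the radius of $\widehat{\mathcal R}_V$ over certificates of degree at most $d$. The coefficients of $V$ may depend arbitrarily on $\nu$, and no sum-of-squares condition is imposed.

Write (1) as $\dot x=Ax+H(x\otimes x)$ with $H=[H_1\ \cdots\ H_9]$ symmetric, and set $\mathcal H(P)=\sum_iH_iPH_i^\top$.

**Lemma 1** ([7, Corollary 1], in Schur complement form). *If $\varepsilon>0$ and $P\succ0$ satisfy*

$$AP+PA^\top+\varepsilon\mathcal H(P)+\varepsilon^{-1}P^2\prec0,\tag{2}$$

*then $x^\top P^{-1}x$ is a certificate.*

Our factor $\sqrt6$ only rescales $\varepsilon$ in (2).

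**Lemma 2** (Remez inequality [5]). *Let $E$ be a measurable subset of positive volume of a ball $B\subset\mathbb R^n$. Every polynomial $V$ of degree at most $d$ satisfies*

$$\sup_B|V|\le\left(\frac{4n\operatorname{vol}B}{\operatorname{vol}E}\right)^{d}\sup_E|V|.$$

We also use three facts from real algebraic geometry [4]:

- Sets defined by first-order formulas in semialgebraic sets are semialgebraic.
- In a semialgebraic family of sets, lying in the same connected component is a semialgebraic relation. This follows from Hardt's triviality theorem.
- A positive semialgebraic function of $\nu$ is asymptotic to $C\nu^\varrho$ as $\nu\downarrow0$, for some $C>0$ and rational $\varrho$.

## 3 Certified and True Stability Radii at Large Reynolds Number

We first analyze the LMI (2). We then derive the slow dynamics near the laminar state and use them to bound $r_d$ from above and $r_*$ from below.

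### 3.1 The Petersen LMI

The matrix $A$ is block diagonal, with blocks $\{1,9\}$, $\{2,3\}$ and $\{4,\dots,8\}$. Define $Q_0$ by $x^\top Q_0x=\sum_{i\ne7}x_i^2+(x_7+\mu x_8)^2$. Then

$$Q_0A+A^\top Q_0=-L(e_2e_3^\top+e_3e_2^\top)-\nu Q_1\tag{3}$$

for a fixed $Q_1\succ0$.

Let $T=\operatorname{diag}(1,\nu,1,\dots,1)$ and $\tilde A=TAT^{-1}$. This changes only the entry $A_{23}=-L$, which becomes $-\nu L$. Let $P_0$ be $Q_0^{-1}$ with its $(3,3)$ entry replaced by a small positive constant. Checking each block gives

$$\tilde AP_0+P_0\tilde A^\top\preceq-c\nu I.\tag{4}$$

**Theorem 1.** *Let $\alpha,\gamma>0$.*

*(a) Every solution $(P,\varepsilon)$ of (2) has $\operatorname{trace}P\le C\nu^3$ and $P_{33}\le C\nu^5$. Some solution has $\operatorname{trace}P\ge c\nu^3$ and $P\succeq c\nu^5I$. Hence the best single ellipsoid and the union of all the ellipsoids both have radius $\Theta(\nu^{5/2})$.*

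*(b) Applied in the coordinates $Tx$, the same LMI certifies an ellipsoid that lies between $\{|Tx|\le c\nu^2\}$ and $\{|Tx|\le C\nu^2\}$. In particular, $r_2(\nu)\ge c\nu^2$.*

**Proof.** Write the quadratic part of $\dot x_k$ as $x^\top S_kx$ with $S_k$ symmetric. Then $\mathcal H(P)_{kk}=\sum_i(S_ke_i)^\top P(S_ke_i)$.

Suppose that (2) holds. Then $e^{At}Pe^{A^\top t}\preceq P$ for $t\ge0$. At $t=1/\nu$,

$$e^{A^\top t}e_2=e^{-\lambda_2}e_2-\frac{L(e^{-\lambda_3}-e^{-\lambda_2})}{\nu\delta}\,e_3 .$$

The triangle inequality in the norm defined by $P$ therefore gives

$$P_{33}\le C\nu^2P_{22}.\tag{5}$$

Next, $S_4e_6=-\frac53pe_2$, $S_3e_7=ge_4$ and $S_3e_6=ge_5$. The sum of the $(4,4)$ and $(5,5)$ entries of (2), and its $(3,3)$ entry, give respectively

$$\varepsilon P_{22}\le C\nu(P_{44}+P_{55}),\qquad \varepsilon(P_{44}+P_{55})\le C\nu P_{33}.$$

Together with (5), these imply $\varepsilon\le C\nu^2$. Taking the trace of (2) against $Q_0$ and using (3) and (5), we obtain

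$$c\,\varepsilon^{-1}(\operatorname{trace}P)^2\le2L|P_{23}|+C\nu\operatorname{trace}P\le C\nu\operatorname{trace}P.$$

Thus $\operatorname{trace}P\le C\nu^3$, and (5) gives $P_{33}\le C\nu^5$. Every ellipsoid lies in the slab $|x_3|\le C\nu^{5/2}$.

For the converse, take

$$W=\operatorname{diag}(\nu^2,\nu^{3/2},\nu^{5/2},\nu^2,\dots,\nu^2),\qquad P=\sigma^2WP_0W,\qquad\varepsilon=\sigma\nu^2.$$

Then $W^{-1}AW=\tilde A$. We have $\mathcal H(P)_{kk}\le C\sigma^2\nu^3$ for all $k$. Since $S_3$ involves only waves, also $\mathcal H(P)_{33}\le C\sigma^2\nu^4$. Multiply the matrix in (2) on both sides by $(\sigma W)^{-1}$. By (4), the result is at most $(-c+C\sigma)\nu I$, which is negative definite for a small fixed $\sigma$. This proves (a).

For (b), note that (1) has no $x_2^2$ term. The quadratic coefficients in the coordinates $Tx$ are therefore $O(1/\nu)$. With $P=\sigma^2\nu^4P_0$ and $\varepsilon=\sigma\nu^3$, the matrix in (2) is at most $\sigma^2\nu^5(-c+C\sigma)I$. ∎

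### 3.2 Slow Dynamics near the Laminar State

A roll of size $\nu^2$ creates a streak of size $\nu$, which competes with the damping of the waves. This is the familiar transition route of [3,6]. Accordingly, let a prime denote differentiation in $\tau=\nu t$, and set

$$x_2=\nu s,\qquad x_3=-\nu^2\rho,\qquad x_i=\nu^2u_i\quad(i=1,8,9),$$

$$(x_4,x_5,x_6,x_7+\mu x_8)=\nu(w_4,w_5,w_6,w_7).$$

The waves force the roll mainly through $\omega(w)=w_4w_7+w_5w_6$. We treat $j=-\omega(w)/\nu$ as a tenth state. Define

$$p_4=\tfrac{10}3p,\quad p_5=p,\quad p_6=\tfrac{10}3(q-p),\quad p_7=q-p+2\mu h,$$

$$\Delta_1=p_4-p_5,\quad\Delta_2=p_6-p_7,\quad g_3=\varphi_8-\varphi_4+2g\mu,\quad g_7=g+\mu\varphi_8,$$

and $\lambda_J=\lambda_4+\lambda_7=\lambda_5+\lambda_6$. Substitution in (1) gives

$$
\begin{aligned}
s'&=-\lambda_2s+L\rho+\tfrac{10}3qw_4w_6-qw_5w_7+O(\nu),\\
\rho'&=-\lambda_3\rho+2gj+g_3w_4u_8,\\
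w_4'&=-\tfrac\alpha\nu w_5-\lambda_4w_4-p_4sw_6+O(\nu),\\
w_5'&=\tfrac\alpha\nu w_4-\lambda_5w_5+p_5sw_7+O(\nu),\\
w_6'&=\tfrac\alpha\nu w_7-\lambda_6w_6-p_6sw_4+O(\nu),\\
w_7'&=-\tfrac\alpha\nu w_6-\lambda_7w_7+p_7sw_5+O(\nu),\\
u_8'&=\tfrac{2h}\nu sw_5-\lambda_8u_8-\varphi_8\rho w_4,\\
u_i'&=-\lambda_iu_i-Ls\rho-\alpha\mu w_6u_8\qquad(i=1,9),\\
j'&=\tfrac s\nu(\Delta_1w_6w_7+\Delta_2w_4w_5)-\lambda_Jj+4hsw_6u_8\\
&\qquad+\rho(g_7w_4^2-4gw_5^2+2gw_6^2-3gw_7^2)+O(\nu).
\end{aligned}\tag{6}
$$

Each $O(\nu)$ is $\nu$ times a polynomial in $\nu$ and the states, with no constant or linear terms in the states.

The two nonlinear terms of order $1/\nu$ disappear if we replace $u_8$ and $j$ by

$$v=u_8+\frac{2h}\alpha sw_4,\qquad J=j-sQ(w),\tag{7}$$

where $Q(w)=[\Delta_1(w_6^2-w_7^2)+\Delta_2(w_5^2-w_4^2)]/(4\alpha)$. For $z=(s,\rho,J,w,v,u_1,u_9)\in\mathbb R^{10}$, the system becomes

$$z'=\nu^{-1}\Omega z+f(z,\nu)\tag{8}$$

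with $f$ polynomial. The matrix $\Omega$ multiplies $Z_1=w_4+iw_5$ and $Z_2=-w_6+iw_7$ by $i\alpha$ and annihilates the other coordinates.

We now apply first-order averaging [16]. Let $\bar f$ be the average of $e^{-\Omega t}f(e^{\Omega t}z,0)$ over a period. Since $f(\cdot,0)-\bar f$ has average zero, it equals $D\psi(z)\Omega z-\Omega\psi(z)$ for some polynomial map $\psi$. For any $\tau_0$, the variable $y=e^{-\Omega(\tau-\tau_0)/\nu}(z-\nu\psi(z))$ then satisfies

$$|y'-\bar f(y)|\le C\nu(1+|z|)^C.\tag{9}$$

The wave components of $\bar f$ are

$$Z_1'=-\lambda_XZ_1+asZ_2,\qquad Z_2'=-\lambda_YZ_2+bsZ_1,\tag{10}$$

where

$$a=\tfrac12(p_4+p_5),\quad b=\tfrac12(p_6+p_7),\quad\lambda_X=\tfrac12(\lambda_4+\lambda_5),\quad\lambda_Y=\lambda_X+\gamma^2.$$

Note that $\lambda_X+\lambda_Y=\lambda_J$. If $b>0$, the norm $\|w\|=(b|Z_1|^2+a|Z_2|^2)^{1/2}$ obeys

$$\|w\|'\le\sqrt{ab}\,|s|\,\|w\|\quad\text{along (10).}\tag{11}$$

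The cone $\omega=0$ consists of the points $(Z_1,Z_2)=(X,Y)e^{i\theta}$ with $X,Y$ real. It is invariant under $\bar f$, with $\theta$ constant. Put

$$k_1=\frac{g_7-4g}2,\quad k_2=\frac g2,\quad k_3=\frac{4h^2}\alpha,\quad k_4=-\frac{\Delta_2}{4\alpha},\quad k_5=\frac{\Delta_1}{4\alpha},$$

and $\Phi=k_4X^2+k_5Y^2$. On the cone, $Q=\Phi\cos2\theta$, and the oscillating part of $s'$ is $-\frac76qXY\cos2\theta$. Writing $f_w$ for the wave part of $f(\cdot,0)$, the other averages over $\theta$ that we need are

$$\langle w_4u_8\rangle=-\frac h\alpha sX^2,\qquad\langle w_6u_8\rangle=\frac h\alpha sXY,\qquad\langle\nabla Q\cdot f_w\rangle=-\delta\Phi .$$

In the last average, the terms that contain $s$ cancel. Hence the averaged system on the cone is

$$
\begin{aligned}
X'&=-\lambda_XX+asY,\qquad Y'=-\lambda_YY+bsX,\\
s'&=-\lambda_2s+L\rho-\big[\tfrac{13}6qXY\big],\\
\rho'&=-\lambda_3\rho+\big[2gJ-\tfrac{g_3h}\alpha sX^2\big],\\
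J'&=-\lambda_JJ+F+\big[\tfrac7{12}qXY\Phi\big],\\
v'&=-\lambda_8v,\qquad u_i'=-\lambda_iu_i-Ls\rho-\big[\mu hsXY\big]\quad(i=1,9),
\end{aligned}\tag{12}
$$

where

$$F=\rho(k_1X^2-k_2Y^2)+k_3s^2XY+\delta s\Phi .$$

Deleting the bracketed terms gives the *small-wave system*.

To state our assumption, set

$$\chi=\frac{b\lambda_X}{a\lambda_Y},\qquad n_1=\frac{\gamma^2k_3/2-\delta(ak_4-bk_5)}{\lambda_2},\qquad n_2=\frac{Ln_1-ak_1-bk_2}{\lambda_3},$$

$$\Lambda_1=\frac{13q}{6L}(k_1-k_2\chi)+\frac{7q}{12}(k_4+k_5\chi),\qquad\Lambda_2=ak_1-bk_2-\frac{Lk_3}2-\gamma^2n_2 .$$

**Assumption 1.** The numbers $\alpha^2$ and $\gamma^2$ are rational, $b>0$, $\Lambda_1>0$ and $\Lambda_2\ne0$.

We impose this assumption for the rest of Section 3. Since $\pi^2$ is irrational, so are $\lambda_2/\lambda_3$, $\lambda_2/\gamma^2$ and $\lambda_3/\gamma^2$. For the same reason, $\lambda_1,\lambda_2,\lambda_3,\lambda_8,\lambda_9$ are distinct.

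**Lemma 3.** *System (1) has a nonconstant periodic orbit on which $z=O(1)$.*

**Proof.** We look for an equilibrium of (12) with $X,Y>0$. The first two equations, divided by $X$, have the nondegenerate solution

$$s=s_0=\sqrt{\lambda_X\lambda_Y/(ab)},\qquad Y/X=\sqrt\chi.$$

The equations for $s'$ and $\rho'$ then determine $\rho$ and $J$ in turn, as affine functions of $X^2$. The equation for $J'$ becomes

$$\sqrt\chi\,\Lambda_1X^4+\Lambda_0X^2-\frac{\lambda_J\lambda_2\lambda_3s_0}{2gL}=0$$

for a real constant $\Lambda_0$. Since $\Lambda_1>0$, this has a simple positive root. The remaining equations determine $v,u_1,u_9$. Each elimination step is nondegenerate, so the Jacobian at the equilibrium is invertible.

States of (1) correspond to the invariant hypersurface $\omega+\nu(J+sQ)=0$ of (8). Near the circle of equilibria just found, write $Z_1=Xe^{i\theta}$ and $Y=\operatorname{Re}(Z_2e^{-i\theta})$. By the implicit function theorem, $\theta$ and $\mathbf y=(X,Y,s,\rho,J,v,u_1,u_9)$ are coordinates on the hypersurface. They depend smoothly on $\nu$, and $\operatorname{Im}(Z_2e^{-i\theta})=O(\nu)$.

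Since $\theta'=\alpha/\nu+O(1)$, the return map to $\theta=0$ is

$$\mathbf y\mapsto\mathbf y+\frac{2\pi\nu}\alpha\big(\bar f(\mathbf y)+O(\nu)\big),$$

where $\bar f$ is given by (12) and the remainder is smooth. The implicit function theorem gives a fixed point. ∎

### 3.3 A Barrier for Polynomial Lyapunov Functions

Lemma 3 alone gives only $r_d\le C\nu$. To reach $\nu^2$, we show that trajectories starting much closer to the origin approach a set on which no nontrivial polynomial identity holds. A certificate that is small on these trajectories must then be small on the periodic orbit too.

The next lemma uses the classical method of invariant polynomials for proving algebraic independence. Compare Siegel's treatment of Bessel functions [17].

**Lemma 4.** *Let $(s,\rho,X,Y,J)(\tau)$ solve the small-wave system on an interval. Suppose that $\rho$, $\tilde s=s-L\rho/\delta$ and $(X,Y)$ are all nonzero. Then no nonzero polynomial vanishes at $(s,\rho,\sigma X,\sigma Y,\sigma^2J)(\tau)$ for all $\tau$ and all $\sigma>0$.*

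**Proof.** Let $\mathcal D$ denote differentiation along the small-wave system. Note that $\mathcal D\rho=-\lambda_3\rho$ and $\mathcal D\tilde s=-\lambda_2\tilde s$. Give $s,\rho$ weight 0, give $X,Y$ weight 1, and give $J$ weight 2. Call a nonzero weighted-homogeneous complex polynomial $N$ *invariant* if $N$ divides $\mathcal DN$. The quotient then has weight 0.

*Step 1. On either of the subspaces $\rho=0$ and $\tilde s=0$, there is no invariant $N(s,X,Y)$ of weight $n\ge1$.*

On these subspaces, $\mathcal D=-\lambda s\partial_s+\mathcal A+s\mathcal B$, where $\lambda\in\{\lambda_2,\lambda_3\}$ and

$$\mathcal A=-\lambda_XX\partial_X-\lambda_YY\partial_Y,\qquad\mathcal B=aY\partial_X+bX\partial_Y.$$

Comparing degrees gives $\mathcal DN=(K_0+K_1s)N$. Write $N=\sum_{i=i_0}^{i_1}s^iN_i$ with $N_{i_0},N_{i_1}\ne0$. Then, for all $i$,

$$(\mathcal A-i\lambda-K_0)N_i+(\mathcal B-K_1)N_{i-1}=0.$$

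The case $i=i_0$ shows that $N_{i_0}$ is a multiple of some $X^{n-k}Y^k$, and that $K_0=-i_0\lambda-n\lambda_X-k\gamma^2$.

The case $i=i_1+1$ shows that $N_{i_1}$ is an eigenvector of $\mathcal B$. It is therefore a multiple of a monomial in $U_\pm=\sqrt bX\pm\sqrt aY$. We have $\mathcal AU_\pm=-\frac12\lambda_JU_\pm+\frac12\gamma^2U_\mp$. The coefficient of that monomial in the case $i=i_1$ thus gives $K_0=-i_1\lambda-n\lambda_J/2$.

It follows that $(i_1-i_0)\lambda=(k-n/2)\gamma^2$, and irrationality forces $i_0=i_1$. Then $N_{i_0}$ is a monomial both in $X,Y$ and in $U_\pm$, which contradicts unique factorization.

Consequently, there is no invariant $N(s,\rho,X,Y)$ of positive weight either. To see this, divide by the largest possible power of $\rho$ and set $\rho=0$.

*Step 2. A relation would give a polynomial solution of $\mathcal DG+\lambda_JG=F$.*

Let $\mathfrak p$ be the ideal of complex polynomials that vanish as in the statement. It is prime, because the parametrization is analytic on a connected set. It is also weighted homogeneous and stable under $\mathcal D$.

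The exponentials $\rho$ and $\tilde s$ are algebraically independent, and $\sigma$ is a free parameter. Hence the prime ideal $\mathfrak p\cap\mathbb C[s,\rho,X,Y]$ has height at most one and is principal. A nonzero generator would be invariant of positive weight, so this ideal is zero.

It follows that $\mathfrak p$ also has height at most one. If $\mathfrak p\neq0$, it has an invariant generator

$$N=N_nJ^n+N_{n-1}J^{n-1}+\cdots,\qquad n\ge1,$$

whose coefficients lie in $\mathbb C[s,\rho,X,Y]$. The coefficient of $J^n$ in $\mathcal DN$ shows that $N_n$ is invariant. By Step 1, $N_n\in\mathbb C[s,\rho]$. It is then an eigenvector of $\mathcal D$, and hence a multiple of a monomial in $\rho,\tilde s$.

The coefficient of $J^{n-1}$ shows that $G=-N_{n-1}/(nN_n)$, which has weight 2, satisfies

$$\mathcal DG+\lambda_JG=F.\tag{13}$$

Write $G$ in lowest terms. If its denominator contained $\rho$ or $\tilde s$, then (13) would make its numerator restrict to an invariant polynomial of weight 2 on the corresponding subspace. Step 1 excludes this, so $G$ is a polynomial.

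*Step 3. Equation (13) has no polynomial solution of weight 2.*

Write $G=G_1X^2+G_0XY+G_2Y^2$ and $G_\pm=aG_1\pm bG_2$. Then (13) reads

$$
\begin{aligned}
\mathcal DG_0+2sG_+&=k_3s^2,\\
\mathcal DG_-+\gamma^2G_+&=(ak_1+bk_2)\rho+\delta(ak_4-bk_5)s,\\
\mathcal DG_++\gamma^2G_-+2ab\,sG_0&=(ak_1-bk_2)\rho+\delta(ak_4+bk_5)s.
\end{aligned}
$$

The operator $\mathcal D$ preserves the degree of nonconstant polynomials in $s,\rho$. If $\deg G_0=n\ge1$, the first two equations give $\deg G_\pm\le\max(n-1,1)$. This contradicts the third equation, so $G_0$ is constant.

The first equation now gives $G_+=k_3s/2$. The second gives $G_-=n_1s+n_2\rho+\text{const}$. The coefficient of $\rho$ in the third then gives $\Lambda_2=0$, contrary to Assumption 1. ∎

We apply Lemma 4 to one particular solution on $\tau\le0$. Let

$$s^*=e^{-\lambda_2\tau}+e^{-\lambda_3\tau},\qquad\rho^*=\frac\delta Le^{-\lambda_3\tau},\qquad M(\tau)=\exp\Big(-\sqrt{ab}\int_\tau^0s^*\Big).$$

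The quadrant $X,Y\ge0$ is forward invariant, and in it $U_+'\ge(\sqrt{ab}\,s^*-\lambda_Y)U_+$. Take solutions that start in this quadrant at times tending to $-\infty$, normalized by $U_+(0)=1$. A subsequence converges to a nonzero solution with

$$|X^*|+|Y^*|\le CM(\tau)e^{\lambda_Y|\tau|}.$$

Set $J^*(\tau)=\int_{-\infty}^\tau e^{-\lambda_J(\tau-t)}F\,dt$. Since $M$ decays faster than any exponential as $\tau\to-\infty$, we have $|J^*|\le CM$.

Let $\mathcal S\subset\mathbb R^{10}$ consist of all points with

$$(s,\rho,J,Z_1,Z_2)=(s^*,\rho^*,\sigma^2J^*,\sigma X^*e^{i\theta},\sigma Y^*e^{i\theta})(\tau_0),$$

where $\tau_0\le0$, $\sigma>0$, and $\theta,v,u_1,u_9$ are arbitrary. By Lemma 4, a polynomial that vanishes on $\mathcal S$ vanishes on the whole cone $\omega=0$.

Now let $\zeta=\nu^{\vartheta}$ for a fixed $\vartheta\in(0,\frac12]$. Define $\hat z$ by rescaling

$$(w,u_8,v)=\zeta(\hat w,\hat u_8,\hat v),\qquad(j,J)=\zeta^2(\hat j,\hat J),$$

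and leaving the other coordinates unchanged. The change of variables (7) keeps its form.

**Lemma 5.** *For each fixed $z^\circ\in\mathcal S$, some trajectory of (1) starts with $|Tx|=\tilde O(\nu^2)$ and later reaches a point with $\hat z=z^\circ+o(1)$.*

**Proof.** By (6), the rescaled system has the form (8), with $f$ also polynomial in $\zeta^2$. Thus (9) holds uniformly in $\zeta$. The averaged wave equations are still (10), and the bracketed terms of (12) acquire a factor $\zeta^2$.

Let $y^*$ be the solution of the averaged system with $\zeta=0$ that passes through $z^\circ$ at the associated time $\tau_0$. Define $\tau_1<\tau_0$ by $M(\tau_1)=\nu/\zeta$. Then $e^{|\tau_1|}=\tilde O(1)$. On $[\tau_1,\tau_0]$, we therefore have $y^*=\tilde O(1)$, and the wave part of $y^*$ is $\tilde O(M)$.

Start (1) at time $\tau_1$ with all coordinates of $\hat z$, except $\hat J$, equal to those of $e^{\Omega(\tau_1-\tau_0)/\nu}y^*(\tau_1)$. This state has $|Tx|=\tilde O(\nu^2)$. It also has $j=0$, so $\hat J=-sQ(\hat w)$ differs from its reference value by $\tilde O(\nu/\zeta)=\tilde O(\zeta)$.

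Compare the variable $y$ of (9) with $y^*$ for as long as $|\hat z|\le\max|y^*|+1$. Since $\nu\le\zeta^2$, integrating the stable linear equations for $\rho,s,v,u_1,u_9$ in turn gives errors $\tilde O(\zeta^2)$. By (10) and (11), the norm $E$ of the wave error satisfies

$$E'\le\big(\sqrt{ab}\,s^*+\tilde O(\zeta^2)\big)E+\tilde O(\zeta^2M+\nu),\qquad E(\tau_1)=\tilde O(\nu).$$

Here $M'=\sqrt{ab}\,s^*M$ and $\nu\le\zeta M$. Gronwall's inequality applied to $E/M$ gives $E=\tilde O(\zeta M)$. The error in $\hat J$ is then $\tilde O(\zeta)$. All errors are $o(1)$, so the comparison continues up to $\tau_0$. ∎

These lemmas lead to our main result.

**Theorem 2.** *Under Assumption 1, for every $d\ge2$ there is a constant $C_d\in(0,\infty)$ such that*

$$r_d(\nu)=(C_d+o(1))\,\nu^2\qquad\text{as }\nu\downarrow0.$$

**Proof.** Fix $\eta\in(0,1)$. Suppose that, for arbitrarily small $\nu$, some certificate $V$ of degree at most $d$ has $\{|x|<\nu^{2-\eta}\}\subset\widehat{\mathcal R}_V$. Steps 1–3 derive a contradiction. Constants may depend on $d$ and $\eta$, but not on $V$.

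*Step 1. $V$ is small on $\{|Tx|=\tilde O(\nu^2)\}$.*

We have $V(0)=0$ and $0\le V<1$ on the ball of radius $\nu^{2-\eta}$. Equivalence of norms on polynomials of degree at most $d$ gives $V\le C\nu^\eta$ for $|x|\le\nu^2$.

Let $\xi=Tx/\nu^2$. By Theorem 1(b), there is a fixed $c_0\in(0,1)$ such that trajectories starting in $|\xi|<c_0$ stay in a fixed ball $B$. In that ball,

$$\xi_2'=-\lambda_2\xi_2-L\xi_3+O(\nu),\qquad\xi_3'=-\lambda_3\xi_3+O(\nu).$$

Consider the trajectories that start on the patch $\{\xi_2=0,\ \xi_3<-c_0/2,\ |\xi|<c_0\}$. They have $\xi_2'\ge c$ for a fixed short interval of $\tau$. The map from time and initial point to the current point is therefore injective on that interval.

The divergence of the vector field in slow time is the constant $-\sum_i\lambda_i$. By Liouville's formula, the Jacobian of this map is bounded below. The trajectories thus sweep out a subset of $B$ of volume at least $c$, on which $0\le V\le C\nu^\eta$. Lemma 2 and equivalence of norms give

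$$|V|\le C\nu^\eta(1+|\xi|)^d\qquad\text{for all }\xi.$$

Any ball $|\xi|=\tilde O(1)$ therefore has $V\le\nu^{\eta/2}$. Being connected, it lies in $\widehat{\mathcal R}_V$.

*Step 2. $V$ has small coefficients in the rescaled variables.*

Take $\zeta=\nu^{\eta/(8d)}$. Write $V$ as a polynomial in $(s,\rho,\hat w,\hat u_8,u_1,u_9)$, and repeatedly substitute

$$\hat w_4\hat w_7=-\hat w_5\hat w_6-\nu\hat j.$$

The result $\hat V$ agrees with $V$ at every state of (1). It belongs to the span $\mathcal W$ of the monomials of degree at most $d$, in these ten variables, that are not divisible by $\hat w_4\hat w_7$. Through (7), $\mathcal W$ is a finite-dimensional space of polynomials in $\hat z$ that does not depend on $\nu$.

An element of $\mathcal W$ that vanishes on $\mathcal S$ vanishes on the cone $\omega=0$. It is then zero, because substituting $\hat w_7=-\hat w_5\hat w_6/\hat w_4$ turns the basis monomials into distinct Laurent monomials.

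Hence evaluation at some fixed finite subset of $\mathcal S$ is injective on $\mathcal W$. It remains injective, with a uniformly bounded inverse, when the points are perturbed slightly. By Lemma 5, Step 1 and forward invariance, $0\le\hat V\le\nu^{\eta/2}$ at points within $o(1)$ of the chosen ones. All coefficients of $\hat V$ are therefore $O(\nu^{\eta/2})$.

*Step 3. The certified set contains a periodic orbit.*

Let $x_p$ lie on the orbit of Lemma 3. On the segment from $0$ to $x_p$, the variables $s,\rho,j,w,u_i$ are bounded, so the rescaled variables are $O(\zeta^{-2})$. On this segment,

$$|V|\le C\nu^{\eta/2}\zeta^{-2d}=C\nu^{\eta/4}<1.$$

Thus $x_p\in\widehat{\mathcal R}_V$. This is impossible, since $V$ would decrease strictly along a periodic orbit.

*Step 4. Removing $\eta$.*

We have shown that, for every $\eta\in(0,1)$, $r_d(\nu)\le\nu^{2-\eta}$ for all small $\nu$. By the facts in Section 2.2, $r_d$ is a semialgebraic function of $\nu$. Hence $r_d\sim C_d\nu^\varrho$, and necessarily $\varrho\ge2$. Theorem 1(b) gives $\varrho\le2$. ∎

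Remark 1 of [7] proposes enlarging an estimate by taking a union of ellipsoids. Even with every quadratic certificate available, this increases the radius by at most a constant factor.

**Corollary 1.** *Under Assumption 1, the union of the sets $\widehat{\mathcal R}_V$ over all quadratic certificates has radius $\Theta(\nu^2)$.*

**Proof.** The lower bound is Theorem 1(b). For the upper bound, let $V$ be a quadratic certificate. Then $A$ is dissipative in the norm $\sqrt V$. Hence $(A-\sigma I)(A+\bar\sigma I)^{-1}$ is a contraction whenever $\operatorname{Re}\sigma<0$.

The eigenvalues $\sigma_i$ of $A$ are $-\nu\lambda_k$ for $k=1,2,3,8,9$, together with $\pm i\alpha-\nu\lambda_X+O(\nu^2)$ and $\pm i\alpha-\nu\lambda_Y+O(\nu^2)$. They satisfy $|\sigma_i-\sigma_k|\ge c|\sigma_i+\bar\sigma_k|$ for $i\ne k$. Multiplying the contractions for all $k\ne i$ shows that each spectral projection has norm at most $C$, uniformly in $V$.

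Suitably normalized eigenvectors of $\tilde A$ converge to a basis as $\nu\downarrow0$. The vector $e_3$ has nonzero components along both eigenvectors of the block $\{2,3\}$. We can therefore fix a unit vector $x^\circ$ with $x^\circ_2=0$ and with all components in the limiting basis nonzero.

If $V(rx^\circ)<1$, the bounds on the projections give $V(x)\le C|Tx|^2/r^2\le C|x|^2/r^2$. Thus $r\le Cr_2(\nu)\le C\nu^2$. ∎

**Remark 1.** Steps 1–3 of the proof of Theorem 2 also apply, one piece at a time, to $V=\max_i|V_i|$. Here the $V_i$ are polynomials of degree at most $d$ that vanish at the origin, and $V$ must be positive and strictly decreasing along trajectories in $\widehat{\mathcal R}_V\setminus\{0\}$. Such functions certify at most $\nu^{2-o(1)}$, however many pieces they have. This covers all symmetric polytopic Lyapunov functions.

### 3.4 The True Region of Attraction

A streak of size $\nu\ell$ destabilizes the waves, but it may decay before they become large enough to matter. This gives the ROA an extra logarithm.

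**Theorem 3.** *Under Assumption 1,*

$$\liminf_{\nu\downarrow0}\frac{r_*(\nu)}{\nu^2\ln(1/\nu)}\ \ge\ c_*:=\frac{\lambda_2\lambda_3}{L\sqrt{ab}}.$$

*Consequently, $r_d/r_*=O(1/\ln Re)$ for every fixed $d\ge2$.*

**Proof.** Fix $\sigma\in(0,\frac12)$ and let $|x(0)|\le(1-2\sigma)c_*\nu^2\ell$. Initially, $|\rho|\le(1-2\sigma)c_*\ell$ and $v,u_1,u_9=O(\ell)$, while $s,w,J=\tilde O(\nu)$.

Consider the largest initial subinterval of $[0,\ell]$ on which $|z|\le\ell^3$ and $\|w\|\le\nu^\sigma$. There, every term of $f$ that contains a factor $w$ or $\nu$ is $\tilde O(\nu^\sigma)$. Integrating the equations for $J$, $\rho$ and $s$ in turn gives

$$J=\tilde O(\nu^\sigma),\qquad\rho=\rho(0)e^{-\lambda_3\tau}+\tilde O(\nu^\sigma),$$

$$s=\frac{L\rho(0)}\delta\big(e^{-\lambda_3\tau}-e^{-\lambda_2\tau}\big)+\tilde O(\nu^\sigma).$$

Similarly, $|v|+|u_1|+|u_9|\le C\ell^2e^{-c\tau}+\tilde O(\nu^\sigma)$. The formula for $s$ implies

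$$\sqrt{ab}\int|s|\,d\tau\le\frac{|\rho(0)|}{c_*}+o(1)\le(1-2\sigma)\ell+o(1).$$

By (9), (11) and Gronwall's inequality,

$$\|w\|=\tilde O\big(\nu e^{(1-2\sigma)\ell}\big)=\tilde O(\nu^{2\sigma}).$$

Both bounds that define the subinterval thus hold strictly. The subinterval is therefore all of $[0,\ell]$, and $z(\ell)=o(1)$ uniformly in the initial state.

Finally, consider

$$U=s^2+K\rho^2+K^2J^2+|w|^2+v^2+u_1^2+u_9^2.$$

The rotation $\Omega$ conserves $U$. The linear part of $f$ is diagonal damping plus the two couplings $J\to\rho\to s$. For a large fixed $K$, we thus have $U'\le-cU+CU^{3/2}$ on $U\le1$, uniformly in $\nu$. A fixed neighborhood of $z=0$ is attracted to the origin, and $z(\ell)$ lies in it. The last assertion follows from Theorem 2. ∎

**Remark 2.** We expect $\nu^2\ln(1/\nu)$ to be the true order of $r_*$, but we have not proved this. Our only upper bound is $r_*\le C\nu$, from Lemma 3. Theorem 2 does not depend on closing this gap.

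## 4 Illustrative Examples

We verify Assumption 1 for the two domains of [14]. Domain I is the minimal flow unit, with periods $1.75\pi$ and $1.2\pi$. Domain II has periods $4\pi$ and $2\pi$. Each entry below is a rounded value of a closed-form expression from Sections 2 and 3.

| Quantity | Domain I | Domain II |
|---|---|---|
| $\alpha,\ \gamma$ | $8/7,\ 5/3$ | $1/2,\ 1$ |
| $\lambda_2,\ \lambda_3$ | 6.068, 5.245 | 4.290, 3.467 |
| $L,\ q$ | 3.429, 1.375 | 2.531, 0.894 |
| $a,\ b$ | 1.400, 3.131 | 0.484, 3.234 |
| $k_1,\ k_2,\ k_3$ | 2.110, 0.323, 1.171 | 0.215, 0.189, 1.062 |
| $k_4,\ k_5$ | 0.308, 0.330 | 0.998, 0.261 |
| $\chi$ | 1.344 | 5.059 |
| $n_1,\ n_2$ | 0.350, −0.528 | 0.193, −0.065 |
| $\Lambda_1,\ \Lambda_2$ | 2.06, 1.40 | 0.64, −1.78 |
| $c_*$ | 4.43 | 4.70 |

The assumption holds in both cases, with margins far larger than the rounding error. Since $\nu^2=6/Re^2$, Theorem 3 gives, for all sufficiently large $Re$,

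$$r_*\ge26\,Re^{-2}\ln Re\quad\text{(Domain I)},\qquad r_*\ge28\,Re^{-2}\ln Re\quad\text{(Domain II)}.$$

In Domain I, the equilibrium used in Lemma 3 is $(s,X,Y,\rho)\approx(2.58,\,6.09,\,7.06,\,41.9)$. The resulting periodic orbit has energy of order $Re^{-2}$. This agrees with the scaling that Kim and Moehlis [12] found numerically for the periodic edge state.

The roll amplitude on this orbit, about $41.9\,\nu^2$, exceeds $c_*\nu^2\ln(1/\nu)$ until $Re\approx3\times10^4$. This suggests why the logarithm is hard to see in fits at moderate Reynolds numbers. Our theorems are asymptotic and make no numerical claim at the Reynolds numbers used in [7].

## 5 Conclusions

We have determined the order of the radius that polynomial Lyapunov functions of fixed degree can certify for the nine-state shear flow model on its two standard domains. The Petersen LMI certifies order $Re^{-5/2}$. Rescaling the streak raises this to $Re^{-2}$, and raises the trace of the certified ellipsoid from order $Re^{-3}$ to order $Re^{-2}$. Beyond that point, tighter multipliers, unions of ellipsoids and sum-of-squares programs of fixed degree can improve only the constant in the radius.

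The true radius is larger by a factor of order at least $\ln Re$. Two questions remain open: whether $Re^{-2}\ln Re$ is its exact order, and how fast the degree of a certificate must grow with $Re$ to recover the logarithm.

## References

[1] A. A. Ahmadi, M. Krstic, and P. A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. *IEEE Conference on Decision and Control*, 2011.

[2] F. Amato, C. Cosentino, and A. Merola. On the region of attraction of nonlinear quadratic systems. *Automatica*, 43:2119–2123, 2007.

[3] J. S. Baggett and L. N. Trefethen. Low-dimensional models of subcritical transition to turbulence. *Physics of Fluids*, 9:1043–1053, 1997.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

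[6] S. J. Chapman. Subcritical transition in channel flows. *Journal of Fluid Mechanics*, 451:35–97, 2002.

[7] A. Enayati Kafshgarkolaei and M. S. Hemati. Local stability and stabilization of quadratic-bilinear systems using Petersen's Lemma. arXiv:2503.21040, 2025.

[8] P. J. Goulart and S. Chernyshenko. Global stability analysis of fluid flows using sum-of-squares. *Physica D*, 241:692–704, 2012.

[9] M. Joglekar, U. Feudel, and J. A. Yorke. Geometry of the edge of chaos in a low-dimensional turbulent shear flow model. *Physical Review E*, 91:052903, 2015.

[10] A. Kalur, T. Mushtaq, P. Seiler, and M. S. Hemati. Estimating regions of attraction for transitional flows using quadratic constraints. *IEEE Control Systems Letters*, 6:482–487, 2021.

[11] A. Kalur, P. Seiler, and M. S. Hemati. Nonlinear stability analysis of transitional flows using quadratic constraints. *Physical Review Fluids*, 6:044401, 2021.

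[12] L. Kim and J. Moehlis. Characterizing the edge of chaos for a shear flow model. *Physical Review E*, 78:036315, 2008.

[13] C. Liu and D. F. Gayme. Input-output inspired method for permissible perturbation amplitude of transitional wall-bounded shear flows. *Physical Review E*, 102:063108, 2020.

[14] J. Moehlis, H. Faisst, and B. Eckhardt. A low-dimensional model for turbulent shear flows. *New Journal of Physics*, 6:56, 2004.

[15] H. Mohammadi and M. M. Peet. Estimating the region of attraction using polynomial optimization: a converse Lyapunov result. arXiv:1704.06983, 2017.

[16] J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2nd edition, 2007.

[17] C. L. Siegel. *Transcendental Numbers*. Princeton University Press, 1949.

[18] L. F. Toso, R. Drummond, and S. R. Duncan. Regional stability analysis of transitional fluid flows. arXiv:2110.08341, 2021.

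[19] Y. Zhao, T. Zhao, and T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

[20] *Landing on the edge: minimal seeds and their sensitivity to parameters*. arXiv:2612.43544.
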